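# Rough Priors in Place of Invariant Measures: Bias Reduction and the Sharp Dimension of Its Exceptional Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth prior can remove the $n^{-1}$ bias of a posterior mean only if a certain one-form is closed. Yano avoids this obstruction by replacing the posterior with the invariant measure of a diffusion whose drift need not be a gradient. We determine how much of this gain a posterior can recover when the prior is allowed to be rough.

We consider regular i.i.d. models on a compact convex subset of $\mathbb R^p$, any positive temperature, and smooth losses whose target is the parameter. We construct one continuous positive prior density, independent of $n$, such that for every $\lambda\in[1,3/2]$ the bias is $o(n^{-\lambda})$ outside a set of Hausdorff dimension at most $p-3/2+\lambda$. Conversely, when the one-form is not closed, no fixed prior with a density bounded away from zero and infinity has an exceptional set of smaller dimension, for any such $\lambda$.

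In particular, for this class of priors the least dimension of the set where second-order unbiasedness fails is exactly $p-1/2$. In the gamma shape–scale model, which has no smooth bias-reducing prior, it is $3/2$.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a regular model with parameter $\theta\in\Theta\subset\mathbb R^p$ and Fisher information $g$. Write $b_n(\theta)$ for the bias of the posterior mean under a prior density $\pi$. If $\pi$ is smooth and positive, then

$$
n\,g\,b_n\longrightarrow \mathrm d\log\pi-\omega, \tag{1.1}
$$

where the one-form $\omega$ depends only on the model. Priors that annihilate this limit go back to Hartigan [6]; see also Miyata and Yanagimoto [7]. Sakai, Matsuda and Kubokawa [9] show that a twice differentiable solution exists exactly when $\mathrm d\omega=0$. This condition fails in the gamma shape–scale model.

Yano [10] observes that a prior enters the Langevin diffusion only through its gradient, and substitutes the required vector field for that gradient. Under his regularity and localization assumptions, the mean of the resulting invariant measure has bias $o(n^{-1})$ at every interior point, whether or not $\omega$ is closed. His theory also covers general temperatures and losses.

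We ask how far this result can be improved by requiring the measure to be a posterior. The integrability condition does not answer the question, since it concerns smooth priors only. Let $E_\lambda(\pi)$ be the set of interior parameters at which the bias is not $o(n^{-\lambda})$. If $\mathrm d\omega\not\equiv0$, we prove that

$$
\min_\pi\ \dim_{\mathrm H}E_\lambda(\pi)=p-\frac32+\lambda,\qquad 1\le\lambda\le\frac32. \tag{1.2}
$$

The minimum is over measurable densities that are bounded away from zero and infinity and do not depend on $n$. One continuous density attains it for all $\lambda$ at once. Thus a posterior can reproduce the bias reduction of [10] almost everywhere. Within this class of priors, the diffusion is needed only on a null set, of dimension $p-1/2$.

The exponent has a simple origin. The circulation of $\omega$ around a square of side $r$ has order $r^2$. A function with gradient $\omega$ almost everywhere must make up this amount on thin walls, spaced about $r$ apart. Such a wall spoils the rate $n^{-\lambda}$ within distance $r^{2/(2\lambda-1)}$. The points that are this close to a wall at infinitely many scales form a set of the dimension in (1.2).

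The lower bound is the harder half. The bias is a nonlinear, twice smoothed functional of the prior, so small bias at a point does not directly give differentiability there. We prove an inverse theorem that extracts an approximate potential for $\omega$ from bounds on the bias over a range of sample sizes. We then integrate this potential around a random square.

We next relate the argument to work in real analysis. Alberti [1] proved that every Borel vector field agrees with a $C^1$ gradient outside a set of small measure. Moonens and Pfeffer [8] obtained agreement almost everywhere with the derivative of a continuous function. Our construction follows this idea. Its almost-everywhere consequence at $\lambda=1$ could also be obtained from [8] and a Laplace expansion. Balogh [3] and Alberti, Massaccesi and Merlo [2] study the size and structure of the set on which such agreement holds, whereas we bound the dimension of the set on which it fails. The last step of our lower bound is Falconer's large-intersection argument [4], which we reproduce in the form needed.

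Sections 2 and 3 give the setup and assumptions. Section 4 states the results and treats the gamma model. The proofs occupy Sections 5 and 6.

## 2. Statistical Setup

Let $p\ge2$, and let $\Theta\subset\mathbb R^p$ be compact and convex with nonempty interior $\Theta^\circ$. The observations are i.i.d. with density $f_\theta$ relative to a measure $\nu$. Put

$$
l(\theta)=\log f_\theta(X_1),\qquad \ell_n(\theta)=\sum_{i=1}^n\log f_\theta(X_i).
$$

Subscripts on $l$ denote partial derivatives, and repeated indices are summed.

Let $\mathcal P$ be the class of measurable probability densities on $\Theta$ with $0<\inf\pi\le\sup\pi<\infty$. Fix a temperature $\tau>0$ and a loss $W:\Theta\times\Theta\to\mathbb R$. For $\pi\in\mathcal P$, define

$$
\mu_n(\mathrm d\vartheta)\propto e^{\ell_n(\vartheta)/\tau}\pi(\vartheta)\,\mathrm d\vartheta,\qquad
\widehat z_n\in\operatorname*{argmin}_{z\in\Theta}\int W(\vartheta,z)\,\mu_n(\mathrm d\vartheta),
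$$

with a measurable choice of minimizer. The posterior mean corresponds to $\tau=1$ and $W(\vartheta,z)=|\vartheta-z|^2$. The bias and the exceptional sets are

$$
b_n(\theta)=\mathbb E_\theta\widehat z_n-\theta,\qquad
E_\lambda(\pi)=\Big\{\theta\in\Theta^\circ:\limsup_{n\to\infty}n^\lambda|b_n(\theta)|>0\Big\}.
$$

## 3. Geometry and Assumptions

### 3.1. Assumptions

**Assumption [R].** The map $\theta\mapsto f_\theta(x)$ is positive and smooth on an open neighborhood $O$ of $\Theta$. The model is identifiable on $\Theta$, and $g_{ij}=\mathbb E_\theta l_il_j$ is positive definite there. For all $k,q\ge1$,

$$
\int(1+H_k)^q\sup_{\theta\in O}f_\theta\,\mathrm d\nu<\infty,\qquad
H_k(x)=\sup_{\theta\in O}\max_{1\le j\le k}|\nabla^j\log f_\theta(x)|.
$$

This holds, for example, in a minimal exponential family when $\Theta$ is smoothly embedded in the interior of the natural parameter space. It justifies differentiation under the expectation. It also implies

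$$
\mathbb E_\theta\{l(\theta)-l(\vartheta)\}\asymp|\vartheta-\theta|^2\qquad\text{on }\Theta\times\Theta. \tag{3.1}
$$

**Assumption [W].** The loss is smooth on a neighborhood of $\Theta\times\Theta$. For each $\vartheta\in\Theta$, the function $W(\vartheta,\cdot)$ has its unique minimum over $\Theta$ at $\vartheta$, with positive definite Hessian $g_W(\vartheta)$.

The loss connection of [10] then has coefficients

$$
\Gamma^{W,k}_{ij}=-g_W^{km}\,\partial_{\vartheta^i}\partial_{\vartheta^j}\partial_{z^m}W\big|_{\vartheta=z}.
$$

We write $\Gamma^W[S]^k=\Gamma^{W,k}_{ij}S^{ij}$. These coefficients vanish for squared loss.

### 3.2. The bias one-form

Define

$$
\mathsf A_k=g^{ij}\mathbb E_\theta l_{ij}l_k,\qquad
\mathsf B_k=g^{ij}\mathbb E_\theta l_{ki}l_j,\qquad
\mathsf T_k=g^{ij}\mathbb E_\theta l_il_jl_k .
$$

The Bartlett identities give

$$
g^{ij}\mathbb E_\theta l_{ijk}=-(\mathsf A+2\mathsf B+\mathsf T)_k,\qquad \mathrm d\log\det g=2\mathsf B+\mathsf T. \tag{3.2}
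$$

Set

$$
\omega^0=\frac{1+\tau}2(\mathsf A+\mathsf T)+\tau\mathsf B,\qquad
\omega=\omega^0-\frac\tau2\,g\,\Gamma^W[g^{-1}].
$$

By (3.2),

$$
\omega=gV+\frac\tau2\,\mathrm d\log\det g,\qquad
gV:=\frac{1+\tau}2\mathsf A+\frac12\mathsf T-\frac\tau2\,g\,\Gamma^W[g^{-1}]. \tag{3.3}
$$

The vector field $V$ is the drift that cancels the leading bias of the decision rule in [10, Proposition 4.2]. Hence $\mathrm d\omega=0$ exactly when that drift is a Riemannian gradient.

## 4. The Dimension of the Exceptional Set

**Theorem 4.1.** Assume [R] and [W]. Let $U\subset\Theta^\circ$ be an open set on which $\mathrm d\omega$ does not vanish identically. For every $\pi\in\mathcal P$ and every $\lambda\in[1,3/2]$,

$$
\dim_{\mathrm H}\big(E_\lambda(\pi)\cap U\big)\ge p-\frac32+\lambda .
$$

If $nb_n\to0$ almost everywhere in $U$, the same bound holds for the smaller set

$$
\Big\{\theta\in U:\limsup_{n\to\infty}n^\lambda|b_n(\theta)|=\infty\Big\}.
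$$

**Theorem 4.2.** Assume [R] and [W]. There is a continuous $\pi\in\mathcal P$ such that

$$
\dim_{\mathrm H}E_\lambda(\pi)\le p-\frac32+\lambda\qquad\text{for all }\lambda\in[1,3/2].
$$

Such densities are uniformly dense among the continuous members of $\mathcal P$.

**Corollary 4.3.** Assume [R] and [W]. If $\mathrm d\omega\equiv0$, some smooth prior has $E_\lambda(\pi)=\varnothing$ for every $\lambda<3/2$. Otherwise (1.2) holds.

The prior of Theorem 4.2 has bias $o(n^{-\lambda})$ for every $\lambda<3/2$ at almost every parameter. By Theorem 4.1, this has a cost when $\omega$ is not closed. On a set of dimension $p-1/2$, the bias is not even $O(n^{-1})$, a rate that every smooth positive prior attains throughout $\Theta^\circ$.

### 4.1. Relation to existing results and examples

**Example 4.4 (Gamma model).** Take shape $a$ and scale $\sigma$ in a compact rectangle in $(0,\infty)^2$, and use squared loss. With $\psi_1$ the trigamma function,

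$$
g=\begin{pmatrix}\psi_1(a)&1/\sigma\\1/\sigma&a/\sigma^2\end{pmatrix}.
$$

The only random second derivative of $l$ is $l_{\sigma\sigma}=-2l_\sigma/\sigma-a/\sigma^2$. Hence

$$
\mathsf A=-2\phi(a)\Big(\mathrm da+\frac a\sigma\,\mathrm d\sigma\Big),\qquad \phi=\frac{\psi_1}{a\psi_1-1}.
$$

In a full exponential family, $\mathsf T$ is the differential of the log determinant of the information in natural coordinates. Thus (3.3) gives

$$
\mathrm d\omega=(1+\tau)\,\frac{(a\psi_1)'}{\sigma\,(a\psi_1-1)^2}\,\mathrm da\wedge\mathrm d\sigma .
$$

Now $a\psi_1(a)=\int_0^\infty\chi(t/a)e^{-t}\,\mathrm dt$, where $\chi(t)=t/(1-e^{-t})$ satisfies $\chi>1$ and $\chi'>0$. So $\mathrm d\omega$ vanishes nowhere. At every temperature, the least dimension of $E_\lambda(\pi)$ over $\mathcal P$ is $\lambda+1/2$.

**Remark 4.5 (Admissibility).** For $\tau=1$ and squared loss, $\widehat z_n$ is the essentially unique Bayes rule for a proper prior, and is therefore admissible. Theorem 4.2 gives an estimator that is admissible for every $n$ and second-order unbiased almost everywhere, including in the gamma model.

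**Remark 4.6 (The corrected estimator).** The proofs use only the boundedness of $\widehat z_n$ and Lemma 5.1 below. They therefore also apply to the corrected estimator of the parameter in [10, Section 5],

$$
\frac{1+\tau}{\tau}\widehat z_n-\frac1\tau\int\vartheta\,\mu_n(\mathrm d\vartheta),
$$

with $\Gamma^W$ multiplied by $(1+\tau)/\tau$. The field $V$ then becomes the calibrating drift $V^*$ of that section.

Theorem 4.1 makes no assertion about priors that vary with $n$, or about priors outside $\mathcal P$.

## 5. Proof of Theorem 4.1

Fix $\pi\in\mathcal P$ and extend it to $\mathbb R^p$ without changing its infimum or supremum. Fix a closed ball $\Theta'\subset\Theta^\circ$. All estimates are for large $n$ and are uniform over $\theta\in\Theta'$. Put $s=n^{-1/2}$. We write $Y=O_*(r_n)$ if every moment of $|Y|/r_n$ under $\mathbb E_\theta$ is uniformly bounded.

For a positive definite matrix $G$, let

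$$
P_t^GF(x)=\mathbb E\,F(x+\sqrt t\,Z),\qquad Z\sim N(0,G).
$$

Unless stated otherwise, $G=g(\theta)^{-1}$ and $P_t=P_t^G$. The matrix $G$ is held fixed when $\nabla$ is applied. Derivatives of $P_t^GF$ are integrals of $F$ against a polynomial times a Gaussian density. In particular, if $F$ is bounded, then $t^{j/2}\nabla^jP_t^GF$ is bounded, and is Lipschitz in $\log t$ and locally Lipschitz in $G$.

Our approximate potential is the smooth function

$$
u_n(x)=\log\Big\{P^{\,g(x)^{-1}}_{(1+\tau)/n}\pi(x)\Big\}.
$$

### 5.1. Expansions for rough priors

**Lemma 5.1.** Let $\mu$ be a probability measure on $\Theta$, and let $z$ minimize $\mu(W(\cdot,z))$. With $M=\mu(|\vartheta-\theta|^3)$,

$$
z=\mu(\vartheta)+\tfrac12\Gamma^W(\theta)[\operatorname{Cov}_\mu]+O(M).
$$

*Proof.* By [W] and compactness, $W(\vartheta,z)-W(\vartheta,\vartheta)\asymp|z-\vartheta|^2$. Comparing $z$ with $\theta$ gives $|z-\theta|\le CM^{1/3}$. We may assume that $M$ is small. Then $z$ is interior, so $\mu(\partial_zW(\cdot,z))=0$.

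Since $\partial_zW$ vanishes on the diagonal, Taylor's formula gives

$$
\partial_zW(\vartheta,z)=-g_W(z)\Big\{\vartheta-z+\tfrac12\Gamma^W(z)[(\vartheta-z)^{\otimes2}]\Big\}+O(|\vartheta-z|^3).
$$

Integration yields first $z-\mu(\vartheta)=O(M^{2/3})$, and then the assertion. ∎

Let $\mu^\pi$ be the law of $h=(\vartheta-\theta)/s$ under $\mu_n$, and let $\mu^0$ be the same law for the uniform prior. Put

$$
\zeta=sG\nabla\ell_n(\theta),\qquad \gamma_\zeta=N(\zeta,\tau G).
$$

The vector $\zeta$ is a normalized i.i.d. sum with mean zero and covariance $G$. Lindeberg's replacement argument therefore gives

$$
|\mathbb E_\theta F(\zeta)-\mathbb EF(Z)|\le C_kMs\qquad\text{if }|\nabla^3F(x)|\le M(1+|x|)^k. \tag{5.1}
$$

**Lemma 5.2.** For every $k$,

$$
\int(1+|h|)^k\,\mathrm d|\mu^0-\gamma_\zeta|=O_*(s),\qquad
\mathbb E_\theta\,\mu^0(h)=-sG\omega^0+O(s^2).
$$

*Proof.* By the Sobolev and Rosenthal inequalities,

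$$
\Xi:=1+s\sum_{j=1}^3\sup_\Theta|\nabla^j\ell_n-\mathbb E_\theta\nabla^j\ell_n|+s^2\sup_\Theta|\nabla^4\ell_n|=O_*(1).
$$

On $\Theta_n=(\Theta-\theta)/s$, define

$$
L(h)=\frac{\ell_n(\theta+sh)-\ell_n(\theta)}\tau,\qquad
L_0(h)=\frac{g[\zeta,h]-\frac12g[h,h]}\tau .
$$

By (3.1), both functions lie between $-C|h|^2-C\Xi|h|$ and $-c|h|^2+C\Xi|h|$. For $0\le t\le1$, let $\rho_t$ be the probability measure on $\Theta_n$ with density proportional to $e^{L_0+t(L-L_0)}$. Its normalizing integral is at least $e^{-C\Xi}$, as one sees by integrating over the unit ball. The upper bound on the exponent then gives $\rho_t(|h|^k)\le C_k\Xi^k$.

Taylor's formula gives

$$
L-L_0=\frac s\tau q+O\big(s^2\Xi(1+|h|)^4\big),\qquad
q(h)=\tfrac12\Upsilon[h,h]+\tfrac16(\mathbb E_\theta\nabla^3l)[h,h,h],
$$

where $\Upsilon=s(\nabla^2\ell_n(\theta)+ng)$. For $|F|\le(1+|h|)^k$, we have

$$
\partial_t\rho_t(F)=\operatorname{Cov}_{\rho_t}(F,L-L_0).
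$$

This is $O_*(s)$, uniformly in $t$ and $F$. The second derivative is a third joint cumulant and is uniformly $O_*(s^2)$.

Now $\rho_1=\mu^0$, and $\rho_0$ is $\gamma_\zeta$ conditioned on $\Theta_n$. Since $\Theta_n$ contains a ball of radius $c/s$ about the origin, Markov's inequality gives

$$
\int(1+|h|)^k\,\mathrm d|\rho_0-\gamma_\zeta|=O_*(s^2).
$$

The first assertion follows. Taking $F=h$ and using Gaussian integration by parts, we also get

$$
\mu^0(h)=\zeta+sG\,\gamma_\zeta(\nabla q)+O_*(s^2).
$$

Finally, by (3.2),

$$
\mathbb E_\theta\gamma_\zeta(\partial_kq)=\mathsf B_k+\frac{1+\tau}2g^{ij}\mathbb E_\theta l_{ijk}=-\omega^0_k .\qquad∎
$$

Since $\pi\in\mathcal P$, every moment of $\mu^\pi$ is $O_*(1)$. Lemma 5.1 thus gives

$$
b_n(\theta)=s\,\mathbb E_\theta\mu^\pi(h)+\frac{s^2}2\Gamma^W\big[\mathbb E_\theta\operatorname{Cov}_{\mu^\pi}(h)\big]+O(s^3). \tag{5.2}
$$

**Lemma 5.3.** For every $j$, we have $|\nabla^jb_n|\le C_jn^{j/2}$. Moreover,

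$$
b_n(\theta)=\tau s^2G\,P_{1/n}\big(\nabla\log P_{\tau/n}\pi\big)(\theta)+O(s^2).
$$

*Proof.* The ratio $\nabla^je^{\ell_n}/e^{\ell_n}$ at $\theta$ is a sum of products of derivatives of $\ell_n$ of total order $j$. The first derivative is $O_*(n^{1/2})$ and the higher ones are $O_*(n)$. As $\widehat z_n$ is bounded, the first claim follows.

Put $F(h)=\pi(\theta+sh)$. By Lemma 5.2,

$$
\mu^\pi(h)=\frac{\gamma_\zeta(hF)}{\gamma_\zeta(F)}+O_*(s)=\zeta+\tau G\,\nabla\log P_\tau F(\zeta)+O_*(s).
$$

All derivatives of $\log P_\tau F$ are bounded. Apply (5.1) and (5.2), and rescale. ∎

The next lemma identifies the $s^2$ term when the prior is nearly constant at scale $s$, apart from rapid oscillation.

**Lemma 5.4.** Let $s\le\varepsilon\le1$ and $\pi_0\in[\inf\pi,\sup\pi]$. Suppose that $w(h)=\pi(\theta+sh)/\pi_0-1$ can be written as $w_1+w_2$, where, for some fixed $k$,

$$
|w_1(h)|\le C\varepsilon(1+|h|)^k,\qquad |w_2|\le C,\qquad
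\Big|\int\psi w_2\,\mathrm dh\Big|\le Cs^2\|\psi\|_{W^{k,1}}
$$

for all $\psi\in W^{k,1}(\mathbb R^p)$. Put $v=\pi_0^{-1}\nabla P_{(1+\tau)/n}\pi(\theta)$. Then, at $\theta$,

$$
n\,g\,b_n+\omega=\tau v+O(\varepsilon^2/s),\qquad \mathrm du_n=v+O(\varepsilon^2/s).
$$

Replacing $G$ by a nearby matrix $G'$ changes $v$ by $O(|G-G'|\varepsilon/s)$.

*Proof.* For a fixed polynomial $Q$, we first show that

$$
\mu^0(Qw_2)=O_*(s^2). \tag{5.3}
$$

Let $\chi\in C_c^\infty(\Theta^\circ)$ equal one near $\Theta'$. Inserting $\chi(\theta+sh)$ in the integral costs $O_*(s^2)$, by Markov's inequality. In the notation of Lemma 5.2, $|\nabla L|\le C(\Xi+|h|)$, and $\sup|\nabla^jL|=O_*(1)$ for $j\ge2$. Hence the product of $Q$, the cutoff and the density of $\mu^0$ has $W^{k,1}$ norm $O_*(1)$. This proves (5.3).

It follows that $\mu^0(Qw)=O_*(\varepsilon)$. We have

$$
\mu^\pi(Q)-\mu^0(Q)=\frac{\operatorname{Cov}_{\mu^0}(Q,w)}{1+\mu^0(w)},
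$$

and the denominator is bounded below. By Lemma 5.2, $\operatorname{Cov}_{\mu^\pi}(h)=\tau G+O_*(\varepsilon)$. Likewise,

$$
\mu^\pi(h)-\mu^0(h)=\operatorname{Cov}_{\gamma_\zeta}(h,w_1)+O_*(\varepsilon^2)
=\tau G\nabla P_\tau w_1(\zeta)+O_*(\varepsilon^2).
$$

By (5.1), the expectation of the right side is $\tau G\nabla P_{1+\tau}w_1(0)+O(\varepsilon^2)$. Replacing $w_1$ by $w$ costs $O(s^2)$, and $\nabla P_{1+\tau}w(0)=sv$. Together with Lemma 5.2 and (5.2), this gives the first formula.

The integral of $w$ against a fixed polynomial times a Gaussian density is $O(\varepsilon)$. Therefore $P_{1+\tau}^Gw(0)$, its gradient, and the derivatives of both with respect to $G$ are $O(\varepsilon)$. The remaining assertions follow by the chain rule. ∎

### 5.2. From small bias to an approximate potential

Fix $\lambda\in[1,3/2)$ and $\eta>0$ with $4\eta<3/2-\lambda$. Put

$$
\alpha=2\lambda-2\in[0,1),\qquad R_n=n^{-1/2+\eta}.
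$$

Given $A>0$, call $\theta$ **$n$-good** if $B(\theta,2R_n)\subset\Theta'$ and

$$
|b_m|\le Am^{-\lambda}\ \text{ on }B(\theta,2R_n)\qquad\text{for all integers }m\in[n,n^{1+2\eta}].
$$

Constants may now depend on $A$, $\lambda$ and $\eta$.

**Proposition 5.5.** If $n$ is large and $\theta$ is $n$-good, then

$$
\tau\,\mathrm du_n-\omega=n\,g\,b_n+O(n^{-1/2+4\eta})=O(n^{-\alpha/2})\qquad\text{on }B(\theta,R_n/2), \tag{5.4}
$$

and

$$
|u_{n'}(\theta)-u_n(\theta)|\le Cn^{-(1+\alpha)/2}\qquad\text{for }n\le n'\le2n. \tag{5.5}
$$

*Proof.* Write $R=R_n$, and keep $G=g(\theta)^{-1}$ fixed. Let $t=1/m$, where $m\in[n,n^{1+2\eta}]$ is an integer. Apply Lemma 5.3 at $x\in B(\theta,2R)$, and replace $g(x)^{-1}$ by $G$ using the Lipschitz dependence on the covariance. This gives

$$
\sqrt t\,\big|P_t(\nabla\log P_{\tau t}\pi)(x)\big|\le CR. \tag{5.6}
$$

Define

$$
e(t,\rho)=\sup_{B(\theta,\rho)}\sqrt t\,|\nabla P_t\pi|.
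$$

*Step 1: $e(\tau/m,3R/2)\to0$ as $n\to\infty$, uniformly in these $m$ and in $n$-good $\theta$.*

Otherwise there are points $x_n$ and integers $m_n$ witnessing the failure along a subsequence. Pass to a further subsequence along which the matrices $G$ converge and the functions $F_n(h)=\pi(x_n+h/\sqrt{m_n})$ converge weak-* in $L^\infty$. The limit $F$ has the same upper and lower bounds as $\pi$.

Since $R\to0$ and $R\sqrt{m_n}\to\infty$, (5.6) gives $P_1(\nabla\log P_\tau F)=0$ on $\mathbb R^p$. Gaussian convolution is injective on bounded functions, so $\nabla P_\tau F=0$. Thus $\nabla P_\tau F_n(0)\to0$, a contradiction.

*Step 2: a polynomial bound.*

Set $q=(1+\tau)/\tau$ and $J=\lfloor\eta\log n/(2\log q)\rfloor$. For $0\le j\le J$, define

$$
m_0=\lceil n^{1+\eta}\rceil,\qquad m_{j+1}=\lceil qm_j\rceil,\qquad
\rho_j=R\Big(1+\frac j{2J}\Big),\qquad e_j=e(\tau/m_j,\rho_j).
$$

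For large $n$ we have $m_J\le n^{1+2\eta}$.

Let $j<J$, $t=1/m_{j+1}$, $x\in B(\theta,\rho_j)$ and $y=x+\sqrt tZ$. If $y\in B(\theta,\rho_{j+1})$, then

$$
\sqrt t\,\left|\nabla\log P_{\tau t}\pi(y)-\frac{\nabla P_{\tau t}\pi(y)}{P_{\tau t}\pi(x)}\right|\le Ce_{j+1}^2|Z|.
$$

The left side is always bounded, and the probability that $y$ leaves this ball is smaller than any power of $n^{-1}$. Averaging over $Z$ and using (5.6), we obtain

$$
e\big((1+\tau)/m_{j+1},\rho_j\big)\le CR+Ce_{j+1}^2 .
$$

The ratio of $(1+\tau)/m_{j+1}$ to $\tau/m_j$ is $1+O(1/n)$. Hence $e_j\le CR+Ce_{j+1}^2$.

By Step 1, $e_j\le CR+\epsilon_ne_{j+1}$ with $\epsilon_n\to0$. Since $J\asymp\log n$, iteration gives $e_0\le CR$. With $t_0=\tau/m_0$, we conclude that

$$
|\nabla P_{t_0}\pi|\le Cn^{2\eta}\qquad\text{on }B(\theta,R). \tag{5.7}
$$

*Step 3: the hypothesis of Lemma 5.4.*

Let $x\in B(\theta,R/2)$ and $m\in\{n,4n\}$. Put

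$$
\pi_0(x)=P_{t_0}\pi(x),\qquad w(h)=\frac{\pi(x+h/\sqrt m)}{\pi_0(x)}-1,\qquad \delta=mt_0\le Cn^{-\eta}.
$$

With $j=\lceil1/\eta\rceil$, take $w_2=(I-P_\delta)^jw$. This function is bounded, and

$$
\Big|\int\psi w_2\Big|\le C\|(I-P_\delta)^j\psi\|_{L^1}\le C\delta^j\|\psi\|_{W^{2j,1}}\le\frac Cn\|\psi\|_{W^{2j,1}}.
$$

The function $w_1=w-w_2$ is a fixed linear combination of $P_\delta w,\dots,P_{j\delta}w$. By (5.7) and the Gaussian tail bound,

$$
|w_1(h)|\le Cn^{-1/2+2\eta}(1+|h|)\qquad\text{for }|h|\le n^\eta/4.
$$

Elsewhere $w_1$ is bounded and $|h|^{2j}\ge cn^2$. So Lemma 5.4 applies at $x$, with sample size $m$, $k=2j$ and $\varepsilon=n^{-1/2+2\eta}$. Taking $m=n$ proves (5.4), because $n^{-1/2+4\eta}\le n^{1-\lambda}=n^{-\alpha/2}$.

*Step 4: comparison of sample sizes.*

Take $m=4n$ in Step 3, and let $t=(1+\tau)/(4n)$. The last assertion of Lemma 5.4 allows us to use the fixed matrix $G$. On $B(\theta,R/2)$ we obtain

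$$
\tau\nabla P_t\pi(x)=\pi_0(x)\,\omega(x)+O(n^{-\alpha/2})=\pi_0(\theta)\,\omega(\theta)+O(n^{-\alpha/2}).
$$

The second equality uses (5.7) and $n^{2\eta}R\le n^{-\alpha/2}$.

Thus $P_t\pi(\theta+y)$ is affine in $y$ on this ball, up to an error $O(n^{-\alpha/2}|y|)$. Average over $y\sim N(0,t'G)$ with $0\le t'\le(1+\tau)/n$. The linear part has mean zero and the tails are negligible, so

$$
P_{t+t'}\pi(\theta)=P_t\pi(\theta)+O(n^{-(1+\alpha)/2}).
$$

Choose $t+t'=(1+\tau)/n$ and $t+t'=(1+\tau)/n'$, and take logarithms. This proves (5.5). ∎

For $k\ge1$, define the open set

$$
S_k=\big\{\theta\in\Theta^\circ:\ |b_n(\theta)|>kn^{-\lambda}\text{ for some }n\ge k\big\}.
$$

Dyadic cubes are half-open, and $r(Q)$ denotes the side of $Q$. Put $\delta_n=n^{-1/2-3\eta}$.

**Lemma 5.6.** For each $k$ there is $A$ such that the following holds for large $n$. If $B(\theta,3R_n)\subset\Theta'$, and no dyadic cube of side at least $\delta_n$ is contained in $S_k\cap B(\theta,3R_n)$, then $\theta$ is $n$-good.

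*Proof.* Let $j=\lceil2/\eta\rceil$. By equivalence of norms, the supremum on a ball of a polynomial of degree less than $j$ is at most twice its supremum on any sufficiently dense subset. The required density, relative to the radius, depends only on $j$ and $p$.

By hypothesis, the complement of $S_k$ is $C\delta_n$-dense in $B(\theta,5R_n/2)$. Given $x\in B(\theta,2R_n)$, apply the preceding fact to the Taylor polynomial of $b_m$ on $B(x,C'\delta_n)$, with $C'$ large. Lemma 5.3 bounds the remainder. For $n\le m\le n^{1+2\eta}$, we get

$$
|b_m(x)|\le Ckm^{-\lambda}+C(\delta_n\sqrt m)^j\le Ckm^{-\lambda}+Cn^{-4}\le Am^{-\lambda}.\qquad∎
$$

### 5.3. Circulation around a random square

If $nb_n\not\to0$ on a subset of $U$ of positive measure, then $E_\lambda(\pi)\cap U$ has dimension $p$. We may therefore assume that $nb_n\to0$ almost everywhere in $U$. It suffices to prove the second assertion of the theorem for $\lambda<3/2$, since the sets concerned increase with $\lambda$.

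After relabeling coordinates, choose $\Theta'\subset U$ so that $|\partial_1\omega_2-\partial_2\omega_1|\ge c_0>0$ on $\Theta'$. Fix $d$ and $\beta$ with

$$
p-1<d<p-1+\beta<p-1+\frac{1+\alpha}2=p-\frac32+\lambda .
$$

Decrease $\eta$ so that

$$
(1-8\eta)(p-1+\beta)\ge d,\qquad 1-2\eta>\beta. \tag{5.8}
$$

Let $\mathcal M(S)$ be the infimum of $\sum_ir(Q_i)^d$ over countable dyadic covers of $S$.

**Proposition 5.7.** For every $k$ and $K$, all sufficiently small dyadic cubes $Q\subset\Theta'$ satisfy

$$
\mathcal M(S_k\cap Q)\ge K\,r(Q)^p.
$$

*Proof.* Write $r=r(Q)$. Suppose that $S_k\cap Q$ is covered by disjoint dyadic cubes $Q_i\subset Q$, of sides $r_i$, with $\sum_ir_i^d\le Kr^p$. We derive a contradiction for small $r$. Constants may depend on $k$ and $K$, but not on $Q$ or the cover.

We may assume that each dyadic cube contained in $S_k\cap Q$ lies in a single $Q_i$. Indeed, if a maximal such cube does not, it is partitioned by members of the cover. Substituting it for those members does not increase the sum, because $d<p$.

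Let $B_i$ be the open ball concentric with $Q_i$ of radius $\rho_i=(4+\sqrt p)\,r_i^{1-8\eta}$. By (5.8),

$$
\sum_i\rho_i^{\,p-1+\beta}\le Cr^p.
$$

*Choice of the square.* Consider the boundary $\mathcal C$ of a square of side $r/4$, with edges parallel to the first two axes. Translate it uniformly over a cube of side $r/4$, placed so that $\mathcal C$ stays in the cube concentric with $Q$ of side $r/2$.

The probability that $\mathcal C$ meets $B_i$ is at most $C(\rho_i/r)^{p-1}$. Hence

$$
\mathbb E\sum_{i:\,B_i\cap\mathcal C\ne\varnothing}\rho_i^\beta\le Cr .
$$

By Markov's inequality and Fubini's theorem, we can fix $\mathcal C$ so that this sum is at most $Cr$ and $nb_n\to0$ almost everywhere on $\mathcal C$. Since $\beta<1$,

$$
\operatorname{length}\Big(\mathcal C\cap\bigcup_iB_i\Big)\le8\sum_{i:\,B_i\cap\mathcal C\ne\varnothing}\rho_i\le\Lambda:=Cr^{1/\beta}. \tag{5.9}
$$

*Good points on the square.* Put $n_1=\lfloor\Lambda^{-2}\rfloor$. For $N\ge n_1$, let $O_N$ be the union of the finitely many $B_i$ with $r_i\ge\delta_N$. We claim that every $\theta\in\mathcal C\setminus O_N$ is $n$-good for all $n_1\le n\le N$.

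When $r$ is small, $n_1$ is large, and (5.8) gives $R_{n_1}=o(r)$. So $B(\theta,3R_n)\subset Q$. If $\theta$ were not $n$-good, Lemma 5.6 would give a cube $Q_i$ with $r_i\ge\delta_n$ within distance $3R_n$ of $\theta$. But

$$
R_n\le\delta_n^{1-8\eta}\le r_i^{1-8\eta},
$$

so $\theta\in B_i\subset O_N$. This proves the claim.

On $\mathcal C\setminus O_N$, (5.4) shows that $\tau\,\mathrm du_N-\omega$ is uniformly bounded and equals $Ngb_N+o(1)$. By dominated convergence,

$$
\int_{\mathcal C\setminus O_N}(\tau\,\mathrm du_N-\omega)\longrightarrow0\qquad(N\to\infty). \tag{5.10}
$$

*The remaining arcs.* By (5.9), $\mathcal C\cap O_N$ is a finite union of open arcs of total length at most $\Lambda<r$. Let $I$ be one of them, with length $|I|$, and put

$$
n=\min\{N,\lfloor|I|^{-2}\rfloor\}\ge n_1.
$$

Both endpoints of $I$ are $m$-good for all $n\le m\le N$. The arc lies within distance $|I|\le n^{-1/2}<R_n/2$ of either endpoint. Thus (5.4) gives

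$$
\Big|\int_I(\tau\,\mathrm du_n-\omega)\Big|\le Cn^{-\alpha/2}|I|\le C\Lambda^\alpha|I|.
$$

If $n<N$, then $n^{-1/2}\le2|I|$. Summing (5.5) along $n,2n,4n,\dots$ up to $N$ shows that, at both endpoints,

$$
|u_N-u_n|\le Cn^{-(1+\alpha)/2}\le C\Lambda^\alpha|I|.
$$

In either case,

$$
\Big|\int_I(\tau\,\mathrm du_N-\omega)\Big|\le C\Lambda^\alpha|I|. \tag{5.11}
$$

Now $\oint_{\mathcal C}\mathrm du_N=0$. Sum (5.11) over the arcs, use (5.10), and let $N\to\infty$. Stokes' theorem gives

$$
\frac{c_0r^2}{16}\le\Big|\oint_{\mathcal C}\omega\Big|\le C\Lambda^{1+\alpha}=Cr^{(1+\alpha)/\beta}.
$$

Since $(1+\alpha)/\beta>2$, this is impossible for small $r$. ∎

### 5.4. The dimension bound

*Proof of Theorem 4.1.* We first strengthen Proposition 5.7 to

$$
\mathcal M(S_k\cap Q)\ge r(Q)^d\qquad\text{for every }k\text{ and every dyadic }Q\subset\Theta'. \tag{5.12}
$$

Take $K=r(Q)^{d-p}$, and a dyadic scale $\delta<r(Q)$ at which Proposition 5.7 holds. Consider a cover of $S_k\cap Q$ by disjoint dyadic subcubes of $Q$. Each member of side at least $\delta$ contributes at least $K$ times its volume. In each remaining $\delta$-cube of $Q$, the smaller members contribute at least $K\delta^p$. The total is at least $Kr(Q)^p=r(Q)^d$, which proves (5.12).

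The rest is Falconer's argument [4]. Fix a dyadic cube $Q_0\subset\Theta'$, and let

$$
F=\overline{Q_0}\cap\bigcap_kS_k.
$$

At every point of $F$ we have $\limsup_nn^\lambda|b_n|=\infty$.

Suppose that $\mathcal H^d(F)=0$. Then there is a countable family $\mathcal F$ of dyadic cubes with

$$
\sum_{Q\in\mathcal F}r(Q)^d\le\tfrac12r(Q_0)^d,
$$

such that each point of $F$ has a neighborhood covered by finitely many members. The latter property is obtained by adjoining the neighbors of each cube in a sufficiently economical cover.

Call a dyadic cube $Q$ **heavy** if

$$
\sum_{Q'\in\mathcal F,\ Q'\subset Q}r(Q')^d>\tfrac12r(Q)^d.
$$

Every member of $\mathcal F$ is heavy and smaller than $Q_0$, while $Q_0$ is not heavy.

If $Q\subset Q_0$ is not heavy, its maximal heavy subcubes $Q''$ satisfy $\sum r(Q'')^d<r(Q)^d$. By (5.12), they miss some point of $S_k\cap Q$. No dyadic subcube of $Q$ containing that point is heavy. Since $S_k$ is open, all sufficiently small such cubes have closure in $S_k$.

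By induction, we obtain shrinking dyadic cubes $Q_0\supset Q_1\supset\cdots$ with $\overline{Q_k}\subset S_k$, such that no dyadic cube between $Q_k$ and $Q_0$ is heavy. In particular, no $Q_k$ lies in a member of $\mathcal F$.

The common point of their closures belongs to $F$. For large $k$, the cube $Q_k$ therefore lies in a fixed finite union of members of $\mathcal F$, and hence in one of them. This is a contradiction.

Thus $\dim_{\mathrm H}F\ge d$. Letting $d$ increase to $p-3/2+\lambda$ completes the proof. ∎

## 6. Proofs of the remaining results

*Proof of Theorem 4.2.* Fix a smooth function $u_*$. Extend $v=\omega/\tau-\nabla u_*$ from $\Theta$ to a bounded Lipschitz map on $\mathbb R^p$.

*Construction.* Let $\varsigma$ be the distribution function of a nonatomic probability measure on a compact subset of $[0,1]$ of Hausdorff dimension zero. For $k\ge1$, define a continuous function $\varsigma_k:\mathbb R\to\mathbb R$ by

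$$
\varsigma_k(t)=
\begin{cases}
2^{-k}\big\{j-1+\varsigma\big(4^k(t-j2^{-k})\big)\big\},& j2^{-k}\le t\le j2^{-k}+4^{-k},\\
j2^{-k},& j2^{-k}+4^{-k}\le t\le(j+1)2^{-k},
\end{cases}
$$

for $j\in\mathbb Z$. Then $|\varsigma_k(t)-t|\le2^{1-k}$. Also, $\varsigma_k$ is locally constant outside a closed set $Z_k$ of dimension zero, which lies within $4^{-k}$ of $2^{-k}\mathbb Z$.

Apply $\varsigma_k$ coordinatewise to obtain $\sigma_k:\mathbb R^p\to\mathbb R^p$. Fix $k_0\ge1$. Put $v_{k_0-1}=0$ and $v_k=v\circ\sigma_k$ for $k\ge k_0$, and define

$$
\varphi_k(\theta)=\{v_k(\theta)-v_{k-1}(\theta)\}\cdot\{\theta-\sigma_k(\theta)\},\qquad
u=u_*+\sum_{k\ge k_0}\varphi_k .
$$

We have $|\varphi_{k_0}|\le C2^{-k_0}$. For $k>k_0$,

$$
|v_k-v_{k-1}|\le C2^{-k},\qquad|\varphi_k|\le C4^{-k}.
$$

Hence $u$ is continuous and $\|u-u_*\|_\infty\le C2^{-k_0}$. Let $\pi\propto e^u$ on $\Theta$. Since $u_*$ and $k_0$ are arbitrary, these densities approximate every continuous member of $\mathcal P$ uniformly.

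*The exceptional set.* Fix $\alpha\in(0,1)$ and put $d_k=4^{-k/(1+\alpha)}$. Define

$$
T_\alpha=\bigcup_kZ_k\ \cup\ \big\{t:\operatorname{dist}(t,2^{-k}\mathbb Z)<2d_k\text{ for infinitely many }k\big\}.
$$

Since $\sum_k2^kd_k^\beta<\infty$ for $\beta>(1+\alpha)/2$, we have $\dim_{\mathrm H}T_\alpha\le(1+\alpha)/2$. The set $N_\alpha$ of points having a coordinate in $T_\alpha$ therefore satisfies

$$
\dim_{\mathrm H}N_\alpha\le p-\frac12+\frac\alpha2 .
$$

*The bias outside $N_\alpha$.* Let $\theta\in\Theta^\circ\setminus N_\alpha$. Each $\varphi_k$ is affine near $\theta$, with gradient $v_k(\theta)-v_{k-1}(\theta)$. For all large $k$, it is affine on $B(\theta,d_k)$. The gradients sum to $v(\theta)$.

For small $y$, only the terms with $d_k\le|y|$ can contribute to the Taylor remainder. These satisfy $2^{-k}\le|y|^{(1+\alpha)/2}$. Consequently,

$$
\Big|u(\theta+y)-u(\theta)-\frac{\omega(\theta)\cdot y}\tau\Big|
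\le C_\theta|y|^2+C\sum_{k:\,d_k\le|y|}\big(4^{-k}+2^{-k}|y|\big)\le C_\theta|y|^{1+\alpha}.
$$

Since the extension of $\pi$ is bounded, it follows that for all $y\in\mathbb R^p$,

$$
\frac{\pi(\theta+y)}{\pi(\theta)}=1+\frac{\omega(\theta)\cdot y}\tau+O(|y|^{1+\alpha}).
$$

Apply Lemma 5.4 at this fixed $\theta$, with $\pi_0=\pi(\theta)$, $w_2=0$ and $\varepsilon=s$. The preceding expansion gives

$$
\pi_0^{-1}\nabla P_{(1+\tau)/n}\pi(\theta)=\omega(\theta)/\tau+O(s^\alpha).
$$

Hence $b_n(\theta)=O(n^{-1-\alpha/2})$.

For $\lambda<3/2$, we conclude that $E_\lambda(\pi)\subset N_\alpha$ whenever $2\lambda-2<\alpha<1$. Letting $\alpha$ decrease to $2\lambda-2$ proves the bound. The case $\lambda=3/2$ is trivial. ∎

*Proof of Corollary 4.3.* For a smooth $\pi\in\mathcal P$, Lemma 5.4 with $w_2=0$ and $\varepsilon=s$ gives

$$
n\,g\,b_n=\tau\,\mathrm d\log\pi-\omega+O(n^{-1/2})
$$

at every interior point. If $\omega$ is closed, it has a smooth potential on the convex set $\Theta$, so we can choose $\pi$ with $\tau\,\mathrm d\log\pi=\omega$. Otherwise, combine Theorem 4.1 for $U=\Theta^\circ$ with Theorem 4.2. ∎
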